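# Guaranteed power of tests for ordered cumulative incidence functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Barmi and Mukerjee proposed a test for the equality of $k$ cumulative incidence functions against the alternative that they are linearly ordered. We determine how much power any test can guarantee against all ordered alternatives at Kolmogorov-type distance at least $\theta/\sqrt n$ from the null hypothesis. As $n\to\infty$ with $k$ fixed, the best guaranteed excess of power over the level is of order $\min\{1,\max(\theta^{5/3},\theta^2)/\sqrt{\log k}\}$, with constants depending only on the level. No one sequence of tests attains this order for all small $\theta$: a bounded nondecreasing excess $\gamma(\theta)$ can be guaranteed on $(0,1]$, asymptotically and up to a constant factor, if and only if $\int_0^1\gamma(\theta)^3\theta^{-6}d\theta<\infty$. The bounds on power hold for every $n\ge\max(k,12)$, and the results extend to independent censoring, with constants depending on its severity. For uncensored data, the El Barmi–Mukerjee test asymptotically guarantees no excess until $\theta$ is of order $\sqrt{k\log k}$, whereas order $(\log k)^{1/4}$ is necessary and sufficient for a fixed excess.

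*AMS subject classifications:* primary 62G10; secondary 62C20, 62G20, 62N03.

*Keywords and phrases:* competing risks, cumulative incidence functions, local power, maximin test, order restriction.

## 1. Introduction

In a competing risks study, each of $n$ independent subjects yields a failure time $T$ and a cause of failure $\delta\in\{1,\ldots,k\}$, where $k\ge2$. The law of $(T,\delta)$ is described by the cumulative incidence functions (CIFs)
$$F_j(t)=P[T\le t,\ \delta=j],\qquad j=1,\ldots,k.$$
We assume that the distribution function (DF) $F=\sum_jF_j$ is continuous, and we consider the hypotheses
$$H_0:F_1=\cdots=F_k\qquad\text{and}\qquad H_a:F_1\le\cdots\le F_k.$$

Tests of $H_0$ against $H_a-H_0$ for $k=2$ were given by Aly et al. [3] and El Barmi et al. [8]. El Barmi and Mukerjee [9] treated general $k$ by combining $k-1$ one-sided Kolmogorov–Smirnov statistics through the sequential scheme of Hogg [10]. They found the limiting null distribution but did not study the power. Our purpose is to find how far their test can be improved.

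Let $\mathbf D(t)$ be the vector with coordinates $F_j(t)-F(t)/k$, and let $|\cdot|$ be the Euclidean norm. We measure the departure from $H_0$ by
$$\Delta=\sqrt k\,\sup_t|\mathbf D(t)|.\tag{1.1}$$
For $k=2$ this is the Kolmogorov distance between $F_1$ and $F_2$. The *guaranteed power* of a possibly randomized test $\phi$ is
$$\beta(\phi,\theta)=\inf\{E\phi:\ H_a\text{ holds and }\sqrt n\,\Delta\ge\theta\},\tag{1.2}$$
with $\inf\emptyset=1$. No smoothness is imposed on the alternatives.

In regular parametric problems, power rises above the level like $\theta$ for one-sided alternatives and like $\theta^2$ for two-sided ones. We show that the exponent here is $5/3$. Informally, suppose the CIFs separate only in a bump of scaled height $\theta$ and width $w$, at an unknown time. A standardized linear statistic is shifted by about $\theta w$, and a standardized quadratic one by about $\theta^2/\sqrt w$. The larger shift is smallest at $w=\theta^{2/3}$. Different widths call for nearly orthogonal quadratic statistics, so a test must divide its power among the values of $\theta$. We find the exact form of this constraint, up to constants that do not depend on $k$.

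Minimum power at a given Kolmogorov distance was studied for particular one-sided tests by Birnbaum [6] and Chapman [7]. Two results that apply to all tests are closest to ours. Janssen [12] showed that a nonparametric test has appreciable local power in only finitely many orthogonal directions. Our argument has the same Hilbert space character, but it is applied to the nonlinear parts of mixtures of ordered alternatives. Wei et al. [15] showed that the minimax radius for testing constancy of a monotone Gaussian mean in $R^k$ is of order $(\log k)^{1/4}$. Their problem corresponds to proportional CIFs, and the logarithmic factor below is theirs in that case. To our knowledge the exponent $5/3$ and the integral criterion are new even for $k=2$. We also use the mixture method and the weighted chi-square statistics of Ingster and Suslina [11]. A price for adaptation, there to unknown smoothness, appears in Spokoiny [14].

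In Section 2 we state the main results. In Section 3 we collect some properties of the order cone. In Section 4 we bound the power of an arbitrary test. In Section 5 we construct matching tests in the limiting Gaussian model, and in Section 6 we transfer them to the data. In Section 7 we examine the test of [9]. In Section 8 we allow censoring, and Section 9 contains concluding remarks.

## 2. Attainable power

Fix $\alpha\in(0,1)$ and put $L=\lfloor\log_2k\rfloor$. Throughout, $C$ denotes an absolute constant and $c$ a positive constant depending only on $\alpha$. Both may change from line to line. Let $\mathcal G$ be the class of nondecreasing functions $g:(0,\infty)\to[0,\infty)$ such that
$$\int_0^1\frac{g(\theta)^3}{\theta^6}\,d\theta\le1\qquad\text{and}\qquad g(\theta)=\theta^2\ \text{ for }\theta>1.\tag{2.1}$$

**Theorem 2.1.** *Let $k\ge2$ and $n\ge\max(k,12)$. For every level $\alpha$ test $\phi$ there is a $g\in\mathcal G$ such that*
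$$\beta(\phi,\theta)\le\alpha+Cg(\theta)/\sqrt L\qquad\text{for all }\theta>0.$$

By a *rank test* we mean a possibly randomized test that uses only the causes, listed in order of failure time. Such a test is distribution free under $H_0$.

**Theorem 2.2.** *For every $k\ge2$ and $g\in\mathcal G$ there are rank tests $\phi_n$ of exact size $\alpha$ such that*
$$\liminf_{n\to\infty}\beta(\phi_n,\theta)\ge1-(1-\alpha)\exp\{-cg(\theta)/\sqrt L\}\qquad\text{for all }\theta>0.$$

**Corollary 2.3.** *Fix $k\ge2$.*

(i) *Let $\beta_n^*(\theta)$ be the supremum of $\beta(\phi,\theta)$ over level $\alpha$ tests. For every $\theta>0$, all limit points of $\beta_n^*(\theta)-\alpha$ lie between $c$ and $C$ times*
$$\min\{1,\ \max(\theta^{5/3},\theta^2)/\sqrt L\}.$$

(ii) *Let $\gamma:(0,1]\to[0,1]$ be nondecreasing. There exist $\eta>0$ and level $\alpha$ tests $\phi_n$ with $\liminf_n\beta(\phi_n,\theta)\ge\alpha+\eta\gamma(\theta)$ for all $\theta\in(0,1]$ if and only if $\int_0^1\gamma(\theta)^3\theta^{-6}d\theta<\infty$.*

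*Proof.* Every $g\in\mathcal G$ satisfies
$$g(\theta)\le4\theta^{5/3},\qquad0<\theta\le1.\tag{2.2}$$
For $\theta\le1/2$ this follows by restricting the integral in (2.1) to $[\theta,2\theta]$, and otherwise from $g(\theta)\le1$. Theorem 2.1 now gives the upper bound in (i). For the lower bound use Theorem 2.2. When $\theta\le1$, take $g=0$ on $(0,\theta)$ and $g=\theta^{5/3}$ on $[\theta,1]$. When $\theta>1$, any $g$ will do.

In (ii), necessity follows from Theorem 2.1 and Fatou's lemma. Sufficiency follows by taking $g$ to be a small multiple of $\gamma$ on $(0,1]$. $\square$

For example, if $a\ge0$, one sequence of tests can guarantee an excess of order $\theta^{5/3}[\log(e/\theta)]^{-a}$ on $(0,1]$ if and only if $a>1/3$.

## 3. The order cone

Let $\mathcal C=\{x\in R^k:x_1\le\cdots\le x_k,\ \sum_jx_j=0\}$. By Chebyshev's sum inequality, $\langle x,y\rangle\ge0$ for $x,y\in\mathcal C$.

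The variable $U=F(T)$ is uniform on $[0,1]$. Define the *drift* of a model by
$$h_j(u)=\sqrt{nk}\,\{P[U\le u,\ \delta=j]-u/k\},\qquad0\le u\le1.\tag{3.1}$$
Then $h$ is continuous, $h(0)=0$ and $h(F(t))=\sqrt{nk}\,\mathbf D(t)$. Thus $H_a$ says that $h$ takes values in $\mathcal C$, and $\sqrt n\Delta=\|h\|:=\sup_u|h(u)|$.

The next lemma says that $\mathcal C$ has effective dimension $L$. The use of geometric blocks goes back to Birgé [5], and $v$ plays the role of the contrast of Abelson and Tukey [1].

**Lemma 3.1.** *There are unit vectors $a_0,\ldots,a_{L-1}\in\mathcal C$, a space $\mathcal E$ of vectors with zero sum and of dimension at most $2L$, and a unit vector $v\in\mathcal E$, such that:*

(i) $0\le\langle a_m,a_{m'}\rangle\le2^{-|m-m'|/2}$, *and hence* $\sum_{m'}\langle a_m,a_{m'}\rangle\le6$;

(ii) *every coordinate of a sum of distinct $a_m$'s is at least $-\sqrt{12/k}$;*

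(iii) *for $x\in\mathcal C$ with orthogonal projection $x_{\mathcal E}$ on $\mathcal E$, we have $|x|\le6|x_{\mathcal E}|$ and $|x|\le9\sqrt L\langle v,x\rangle$.*

*Proof.* Put $r=2^m\le k/2$. Let the last $r$ coordinates of $a_m$ equal $\sqrt{(k-r)/(kr)}$, and let the others equal $-\sqrt{r/(k(k-r))}$. If $\sigma_r\ge0$ is the sum of the last $r$ coordinates of $x\in\mathcal C$, then
$$\langle a_m,x\rangle=\sigma_r\sqrt{k/(r(k-r))}\ge\sigma_r/\sqrt r.$$
For $r\le r'=2^{m'}$ the equality gives $\langle a_m,a_{m'}\rangle^2=r(k-r')/(r'(k-r))\le r/r'$, proving (i). Each coordinate of $a_m$ is at least $-\sqrt{2r}/k$. Summing over $m$ gives the bound $-(2+\sqrt2)/\sqrt k$, and hence (ii).

For $x\in\mathcal C$ and $i\ge r=2^m$, we have $x_{k+1-i}\le\sigma_r/r\le2^{-m/2}\langle a_m,x\rangle$. Assign to each $i\le k$ the largest $m\le L-1$ with $2^m\le i$. At most $3\cdot2^m$ indices receive a given $m$, so
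$$\sum_j(x_j^+)^2\le3\sum_m\langle a_m,x\rangle^2.$$
The isometry $x\mapsto-(x_k,\ldots,x_1)$ preserves $\mathcal C$ and exchanges positive and negative parts. Let $\mathcal A$ list the $a_m$'s and their images, $2L$ vectors in all, and let $\mathcal E$ be their span. By (i), each of the two families has a Gram matrix of norm at most 6. Therefore
$$|x|^2\le3\sum_{a\in\mathcal A}\langle a,x\rangle^2\le36|x_{\mathcal E}|^2.$$
Also $\sum_{\mathcal A}\langle a,x\rangle\ge|x|/\sqrt3$, the terms being nonnegative, while $|\sum_{\mathcal A}a|\le2\sqrt{6L}$. Take $v$ to be $\sum_{\mathcal A}a$, normalized. $\square$

## 4. A bound for all tests

In this section we prove Theorem 2.1. Fix any continuous $F$, and let $E_0$ refer to the model $F_j=F/k$. We use only that $E_0\phi\le\alpha$, so the bound holds even if $F$ is known.

Put $\Gamma(\theta)=\sqrt L\,[\beta(\phi,\theta)-\alpha]^+$, a nondecreasing function. It suffices to show that
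$$\Gamma(\theta)\le C\theta^2\ \text{ for }\theta\ge1,\qquad\text{and}\qquad\int_0^1\Gamma(\theta)^3\theta^{-6}d\theta\le C,\tag{4.1}$$
for we may then take $g=\Gamma/C$ on $(0,1]$, with $C$ large enough.

Let $h:[0,1]\to\mathcal C$ be Lipschitz, with $h(0)=0$ and $\sqrt{k/n}\,h_j'\ge-1$ for all $j$. Then
$$P[\delta=j\mid U=u]=k^{-1}\{1+\sqrt{k/n}\,h_j'(u)\}\tag{4.2}$$
defines a model in $H_a$ with drift $h$. Its likelihood ratio, and the linear part of that ratio, are
$$\Lambda_h=\prod_{i=1}^n\{1+\sqrt{k/n}\,h'_{\delta_i}(U_i)\},\qquad S_h=\sqrt{k/n}\sum_{i=1}^nh'_{\delta_i}(U_i).$$
Write $[h,\tilde h]=\int_0^1\langle h',\tilde h'\rangle du$. Independence gives $E_0S_h=0$ and
$$E_0\Lambda_h\Lambda_{\tilde h}=(1+[h,\tilde h]/n)^n,\qquad E_0\Lambda_hS_{\tilde h}=E_0S_hS_{\tilde h}=[h,\tilde h].\tag{4.3}$$
We shall draw $h$ at random subject to $\|h\|\ge\theta$, and write $\bar E$ for the average over such draws. Then $\beta(\phi,\theta)\le E_0[\phi\,\bar E\Lambda_h]$.

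### 4.1. Large distances

Here we use a sparse mixture over geometric scales, in the spirit of [15]. Let $\theta\ge1$ and $s=\lceil\theta^2\rceil\le2\theta^2$. If $2s>\sqrt L$, then $\Gamma(\theta)\le\sqrt L\le4\theta^2$.

Otherwise put $\ell=\lfloor L/(2s)\rfloor\ge L/(4s)$. For $r=1,\ldots,s$, draw $m_r$ independently and uniformly from $\{2(r-1)\ell,\ldots,(2r-1)\ell-1\}$. Let $h(u)=ux$, where $x=\sum_ra_{m_r}$. By Lemma 3.1, $\|h\|\ge\sqrt s\ge\theta$, and (4.2) is a valid model because $n\ge12$.

Let $\tilde x$ be an independent copy of $x$. The terms of $\langle x,\tilde x\rangle$ that come from different blocks sum to at most $2s\sum_{d\ge1}2^{-\ell d/2}\le6s/\ell$. The remaining $s$ terms are independent, lie in $[0,1]$, and have means at most $6/\ell$. Since $e^t\le1+2t$ on $[0,1]$,
$$E_0(\bar E\Lambda_h)^2\le\bar Ee^{\langle x,\tilde x\rangle}\le e^{18s/\ell}\le e^{72s^2/L}.$$
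As $s^2/L\le1/4$, it follows that $E_0(\bar E\Lambda_h-1)^2\le Cs^2/L$. The Cauchy–Schwarz inequality gives the first part of (4.1).

### 4.2. Small distances

Let $\psi_{w,\xi}(u)=(1-|u-\xi|/w)^+$. For $0<\theta\le w\le1/8$, take
$$h=\theta\,a_m\psi_{w,\xi},$$
where $m$ is uniform on $\{0,\ldots,L-1\}$ and, independently, $\xi$ has the symmetric triangular density $\pi$ on $[1/4,3/4]$. Note that $\pi\le4$ and $\|\pi'\|_2^2=128$. We have $\|h\|=\theta$, and (4.2) is valid because $|h'|\le1$ and $n\ge k$.

The mean drift $\bar h=\bar Eh$ equals $\theta(\bar Ea_m)(\pi*\psi_{w,0})$. Since $|\bar Ea_m|^2\le6/L$ and $\int\psi_{w,0}=w$, Young's inequality gives $[\bar h,\bar h]^{1/2}\le28\theta w/\sqrt L$. Define the normalized nonlinear part of the mixture by
$$N_{\theta,w}=\theta^{-2}\sqrt{wL}\ \bar E(\Lambda_h-1-S_h).$$
Because $E_0\phi S_{\bar h}\le[\bar h,\bar h]^{1/2}$, we obtain
$$\Gamma(\theta)\le28\,\theta w+\theta^2w^{-1/2}\,|E_0\phi N_{\theta,w}|.\tag{4.4}$$

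**Lemma 4.1.** *If $\theta\le w$, $\tilde\theta\le\tilde w$ and $w\le\tilde w\le1/8$, then*
$$|E_0N_{\theta,w}N_{\tilde\theta,\tilde w}|\le288\,(w/\tilde w)^{3/2}.$$

*Proof.* Draw $h$ and $\tilde h$ independently from the two mixtures, and put $t=[h,\tilde h]$. With $\psi=\psi_{w,\xi}$,
$$t=\theta\tilde\theta\,\langle a_m,a_{\tilde m}\rangle\,\tilde w^{-1}\{2\psi(\tilde\xi)-\psi(\tilde\xi-\tilde w)-\psi(\tilde\xi+\tilde w)\}.$$
The expression in braces has absolute value at most 2, so $|t|\le2\theta\le1$. It vanishes unless $\xi$ is within $w$ of one of $\tilde\xi$, $\tilde\xi\pm\tilde w$, an event of probability at most $24w$. Also $\bar E\langle a_m,a_{\tilde m}\rangle^2\le3/L$. Hence
$$\bar Et^2\le288\,\theta^2\tilde\theta^2w/(\tilde w^2L).$$
By (4.3),
$$E_0(\Lambda_h-1-S_h)(\Lambda_{\tilde h}-1-S_{\tilde h})=(1+t/n)^n-1-t,$$
whose absolute value is at most $e^{|t|}-1-|t|\le t^2$. Averaging and normalizing completes the proof. $\square$

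Consider any finite family of variables $N_{\theta,w}$ whose widths are distinct powers of 2. By the lemma, its Gram matrix has absolute row sums at most $C$, and hence norm at most $C$. Bessel's inequality for such a family reads
$$\sum(E_0\phi N_{\theta,w})^2\le CE_0\phi^2\le C.\tag{4.5}$$
The lemma also gives $|E_0\phi N_{\theta,w}|\le\sqrt{288}$. Taking $w=1/8$ in (4.4), we find that $\Gamma(\theta)\le10\theta$ for $\theta\le1/8$.

Write $\theta_i=2^{-i}$, $\Gamma_i=\Gamma(\theta_i)$ and $B_i=\Gamma_i^3\theta_i^{-5}$. Consider a finite set of indices $i\ge3$ with $\Gamma_i>0$. Let $w_i$ be the power of 2 satisfying
$$w_i\le\Gamma_i/(80\theta_i)<2w_i,$$
so that $w_i\le1/8$. If $w_i<\theta_i$, then $B_i\le160^3\theta_i$, and these terms have a bounded sum. If $w_i\ge\theta_i$, then (4.4) applies and its first term is at most $\Gamma_i/2$. Consequently
$$(E_0\phi N_{\theta_i,w_i})^2\ge\Gamma_i^2w_i/(4\theta_i^4)\ge B_i/640.$$

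Group the indices of this second kind by the value of $w_i$. Within the group with $w_i=w$, the number $B_i$ lies between $(80w)^34^i$ and eight times that. The sum over the group is therefore at most 11 times the term with the largest index. Applying (4.5) to these largest indices, one for each width, gives $\sum B_i\le C$.

The finite set was arbitrary, so monotonicity of $\Gamma$ yields
$$\int_0^{1/8}\Gamma(\theta)^3\theta^{-6}d\theta\le32\sum_{i\ge3}B_i\le C.$$
On $[1/8,1]$ we have $\Gamma\le\Gamma(1)\le C$ by Section 4.1. This proves (4.1) and Theorem 2.1. $\square$

## 5. Tests in the Gaussian model

Suppose we observe $Y=h+W$ on $[0,1]$, where $W$ is standard Brownian motion in $\{x\in R^k:\sum x_j=0\}$. Fix $g\in\mathcal G$ and $A,\varepsilon>0$. In this section $h$ takes values in $\mathcal C$, $h(0)=0$, and
$$|h(u)-h(u')|\le2A|u-u'|^{1/4}\qquad\text{for all }u,u'.\tag{5.1}$$
The constants $c$ and $C$ will not depend on $A$ or $\varepsilon$, and (5.1) will be removed in Section 6. Put $p=\sqrt{1-\alpha}$ and $z=\Phi^{-1}(p)$, where $\Phi$ is the standard normal DF.

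### 5.1. Two power inequalities

The function $\log[p/\Phi(z-m)]/(m+m^2)$ is positive and continuous on $(0,\infty)$, with positive limits at both ends. Hence
$$\Phi(z-m)\le pe^{-c(m+m^2)},\qquad m\ge0.\tag{5.2}$$
We need a counterpart for quadratic forms that remains informative for very small shifts.

**Lemma 5.1.** *Let $\xi_r\sim N(\nu_r,1)$ be finitely many independent variables. Let $Q=\sum\lambda_r(\xi_r^2-1)$, where $\lambda_r\ge0$ and $0<\sum\lambda_r^2\le1$. If $q$ is the $p$-quantile of $Q$ when $\nu=0$, then*
$$P[Q\le q]\le p\exp\Big\{-c\sum\lambda_r\nu_r^2\Big\}.$$

*Proof.* Let $G$ be the DF of $Q$ when $\nu=0$. It is continuous, with mean 0 and variance at most 2. Since $Q$ is convex in $\xi$, and marginals of log-concave functions are log-concave (Prékopa [13]), $G$ is log-concave.

Let $G(q')=\sqrt p$. Chebyshev's inequality gives $q'-q\le\sqrt{2/p}+\sqrt{2/(1-\sqrt p)}$. The slope of $\log G$ between $q$ and $q'$ is thus at least some $\eta>0$ depending only on $p$. By concavity, $G(q-s)\le pe^{-\eta s}$ for all $s\ge0$.

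The variable $\xi_r^2$ is distributed as a central $\chi_1^2$ variable plus an independent Poisson$(\nu_r^2/2)$ number of $\chi^2_2$ variables. So $Q$ is distributed as its null version plus an independent $R\ge0$, and
$$P[Q\le q]=EG(q-R)\le pEe^{-\eta R}=p\exp\Big\{-\sum_r\frac{\eta\lambda_r\nu_r^2}{1+2\eta\lambda_r}\Big\}.$$
Since $\lambda_r\le1$, the lemma follows. $\square$

### 5.2. The statistics

We use the piecewise linear multiresolution of Alpert [2]. Let $V_j$ be the space of $\mathcal E$-valued functions that are affine on each dyadic interval of length $2^{-j}$, with jumps allowed, and give it the $L^2$ inner product.

For $f\in V_j$, define $\int\langle f,dh\rangle$ by integration by parts on each interval. Let $P_jh\in V_j$ represent this linear functional of $f$. Put $D_0=P_0$ and $D_j=P_j-P_{j-1}$, so that $D_jh\perp V_{j-1}$ for $j\ge1$. These maps are continuous in the sup norm. With the unit vector $f_0(u)=\sqrt3(1-u)v\in V_0$, set
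$$K=\int\langle f_0,dY\rangle=\sqrt3\int_0^1\langle v,Y\rangle du,\qquad X_0=D_0Y-Kf_0,\qquad X_j=D_jY\quad(j\ge1).$$
The statistic $K$ is of the linear rank type used for two risks by Bagai et al. [4].

By orthogonality, $K,X_0,X_1,\ldots$ are independent Gaussian variables, each with identity covariance in its own space. The space of $X_j$ has dimension $d_j$, where $1\le d_j\le2^{j+2}L$. Write $m_1=EK$ and $\mu_j=\|EX_j\|_2$. The order restriction, through Lemma 3.1(iii), gives
$$\int_0^1|h|\,du\le6\sqrt L\,m_1.\tag{5.3}$$
Choose an integer $M\ge0$ with $360A2^{-M/4}\le\varepsilon/2$.

**Lemma 5.2.** *If $\|h\|\ge\theta\ge\varepsilon$, then*
$$\theta\le Cm_1+C\sum_{j=0}^M2^{-j/2}\mu_j,\tag{5.4}$$
*and, for every integer $J\ge0$,*
$$\theta\le C2^J\sqrt L\,m_1+C\sum_{J<j\le M}2^{-j/2}\mu_j.\tag{5.5}$$

*Proof.* Let $y(u)=h(u)_{\mathcal E}$, so that $\|h\|\le6\|y\|$. Let $y_j(u)=\int_0^uP_jh$ and $y_{-1}=0$. Testing against piecewise constant and piecewise linear $f$ shows that, on each dyadic interval $I$ of length $2^{-j}$, $y_j$ is the quadratic with the same endpoint values and the same mean as $y$.

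If $s\in[0,1]$ parametrizes $I$, this quadratic is the linear interpolant of $y$ plus $6s(1-s)$ times the difference between the mean of $y$ and the average of its endpoint values. It therefore differs from $y$ by at most three times the oscillation of $y$ on $I$. For $j\ge1$, the function $y_j-y_{j-1}$ has derivative $D_jh$ and vanishes at the multiples of $2^{1-j}$. Thus, for all $j\ge0$,
$$\|y-y_j\|\le6A2^{-j/4},\qquad\|y_j-y_{j-1}\|\le2^{-j/2}\|D_jh\|_2.$$
Since $\|D_0h\|_2\le m_1+\mu_0$, summing over $j\le M$ gives (5.4).

A real quadratic $f$ on $[0,1]$ satisfies $\|f\|^2\le9\|f\|_2^2\le9\|f\|\int|f|$, as its expansion in Legendre polynomials shows. Apply this on each interval of length $2^{-J}$ to the inner products of $y_J$ with unit vectors. We get $\|y_J\|\le9\cdot2^J\int_0^1|y|+9\|y-y_J\|$, and hence
$$\|h\|\le54\cdot2^J\int_0^1|h|+60\|y-y_J\|.$$
Finally, $\|y-y_J\|\le\sum_{J<j\le M}2^{-j/2}\mu_j+6A2^{-M/4}$. Now (5.3) and the choice of $M$ give (5.5). $\square$

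### 5.3. The weights

For every integer $i$, put $\theta_i=2^{-i}$ and $g_i=g(2\theta_i)$. For $i\ge1$, put $\tau_i=g_i^3\theta_i^{-5}$. Then $\tau_1\le32$, and integration over the intervals $[2\theta_i,4\theta_i]$, $i\ge2$, in (2.1) shows that $\sum_{i\ge1}\tau_i\le C$.

For $i\ge1$ with $g_i>0$, let $J_i$ be the least nonnegative integer with $2^{J_i}\ge\theta_i/g_i$. By (2.2), $2^{J_i}\le C\theta_i/g_i$. Summing over these $i$, define $b_j>0$ by
$$b_j^2=2^{-j/2}+\sum_{i:\,J_i\le j}\tau_i2^{-(j-J_i)/2}.$$
Then $\sum_{j\ge0}b_j^2\le C$. Let
$$Q=\sum_{j=0}^M\frac{b_j}{\sqrt{2^jL}}\,(\|X_j\|_2^2-d_j),$$
and let $q$ be its $p$-quantile when $h=0$. The test that rejects when $K>z$ or $Q>q$ has size $1-p^2=\alpha$.

**Theorem 5.3.** *Under the assumptions of this section, if $\|h\|\ge\theta_i\ge\varepsilon$, then*
$$P[K\le z,\ Q\le q]\le(1-\alpha)\exp\{-cg_i/\sqrt L\}.$$

*Proof.* Put $m_2=EQ=L^{-1/2}\sum_{j\le M}b_j2^{-j/2}\mu_j^2$. The squared coefficients of $Q$, counted with multiplicity, sum to at most $4\sum b_j^2\le C$. So Lemma 5.1 applies to $Q/C$. By (5.2) and independence, the probability in question is at most
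$$(1-\alpha)\exp\{-c(m_1+m_1^2+m_2)\}.$$
It remains to show that $m_1+m_1^2+m_2\ge g_i/(C\sqrt L)$. For sums over any subset of $\{0,\ldots,M\}$, the Cauchy–Schwarz inequality gives
$$\Big(\sum2^{-j/2}\mu_j\Big)^2\le\sqrt L\,m_2\sum2^{-j/2}/b_j.\tag{5.6}$$

If $i\le0$, then $g_i=4\theta_i^2$. Since $b_j\ge2^{-j/4}$, (5.4) and (5.6) give $\theta_i^2\le C(m_1^2+\sqrt Lm_2)$, which suffices.

If $i\ge1$, we may assume that $g_i>0$. Then
$$\sum_{j>J_i}2^{-j/2}/b_j\le C\tau_i^{-1/2}2^{-J_i/2}\le C\theta_i^2/g_i.$$
Use (5.5) with $J=J_i$, apply (5.6), and divide by $\theta_i$. The result is
$$1\le C\sqrt L\,m_1/g_i+C(\sqrt L\,m_2/g_i)^{1/2}.$$
Hence $m_1+m_2\ge g_i/(C\sqrt L)$. $\square$

## 6. Weak convergence and rank tests

Let $\delta_{(i)}$ be the cause of the $i$th earliest failure. Let $\mathbf 1_j$ be the $j$th coordinate vector and $\mathbf 1$ the vector of ones. Define the rank process
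$$Y_n(u)=\sqrt{k/n}\sum_{i\le nu}(\mathbf 1_{\delta_{(i)}}-\mathbf 1/k),\qquad0\le u\le1.$$
We keep $k$ fixed and let the model vary with $n$, writing $h_n$ for its drift. If $G_n$ is the empirical DF of the $U_i$, then
$$Y_n\circ G_n=h_n+Z_n,\tag{6.1}$$
where $Z_n(u)$ is $n^{-1/2}$ times the centered sum of the vectors $\sqrt k(\mathbf 1_{\delta_i}-\mathbf 1/k)I(U_i\le u)$.

**Lemma 6.1.** *If $h_n\to h$ uniformly, then $Y_n$ converges weakly to $h+W$ in the sup norm.*

*Proof.* The empirical process of cause $j$ is distributed as a uniform empirical process composed with the 1-Lipschitz function $u\mapsto P[U\le u,\delta=j]$. Hence $Z_n$ is asymptotically equicontinuous.

Since $P[U\le u,\delta=j]\to u/k$, the covariance of $Z_n(u)$ and $Z_n(u')$ tends to $\min(u,u')(I-\mathbf 1\mathbf 1^T/k)$. The summands are bounded, so Lindeberg's theorem shows that $Z_n$ converges weakly to $W$. Finally, $Y_n(u)$ is (6.1) evaluated at the order statistic $U_{(\lfloor nu\rfloor)}$, with $U_{(0)}=0$. This order statistic tends to $u$ uniformly, in probability. $\square$

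We now prove Theorem 2.2. Drifts that violate (5.1) will be detected by the statistic
$$\Omega_n=\max_{0\le i<i'\le n}\frac{|Y_n(i'/n)-Y_n(i/n)|}{((i'-i)/n)^{1/4}}.$$
Under $H_0$ the $\delta_{(i)}$ are independent and uniform. Increments of the linearly interpolated $Y_n$ over intervals of length $d$ then have eighth moments $O(d^4)$, uniformly in $n$. By Kolmogorov's continuity criterion, the null distributions of $\Omega_n$ are tight.

Given $\varepsilon>0$, choose $A$ so that $k/A^2\le\varepsilon$ and $P[\Omega_n>A]\le\varepsilon$ under $H_0$ for all $n$. Compute $K$ and $Q$ from $Y_n$ in place of $Y$, and let $\phi_{n,\varepsilon}$ reject when
$$K>z,\qquad\text{or}\qquad Q>q,\qquad\text{or}\qquad\Omega_n>A.$$
By Lemma 6.1, every limit point of its size lies in $[\alpha,\alpha+\varepsilon]$. We claim that, for $\theta_i\ge\varepsilon$,
$$\liminf_n\beta(\phi_{n,\varepsilon},\theta_i)\ge1-(1-\alpha)e^{-cg_i/\sqrt L}-\varepsilon.\tag{6.2}$$

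Take any sequence of ordered models with $\|h_n\|\ge\theta_i$, and put
$$\rho_n=\max_{u\le u'}\{|h_n(u')-h_n(u)|-2A(u'-u)^{1/4}\}\ge0.$$
By passing to subsequences, it suffices to treat two cases.

Suppose first that $\rho_n\to0$. The $h_n$ are then equicontinuous, so a further subsequence converges uniformly. Its limit $h$ takes values in $\mathcal C$, satisfies (5.1), and has $\|h\|\ge\theta_i$. Lemma 6.1 and Theorem 5.3 give the bound in (6.2).

Suppose instead that $\rho_n\ge\rho>0$. Let the maximum be attained at $u_n<u_n'$, and put $s_n=u_n'-u_n$. We have $E|Z_n(u_n')-Z_n(u_n)|^2\le ks_n$. By Chebyshev's inequality and (6.1), with probability at least $1-k/A^2\ge1-\varepsilon$,
$$|Y_n(G_n(u_n'))-Y_n(G_n(u_n))|\ge As_n^{1/4}+\rho.$$
Also $G_n(u_n')-G_n(u_n)-s_n\to0$ in probability. Hence $\liminf P[\Omega_n>A]\ge1-\varepsilon$, and (6.2) is proved.

Choose $n_1<n_2<\cdots$ so that two conditions hold for all $n\ge n_r$. The size of $\phi_{n,1/r}$ is within $2/r$ of $\alpha$. Its guaranteed power at each of the finitely many $\theta_i\in[1/r,r]$ is at least the right side of (6.2), less $1/r$. Use this test for $n_r\le n<n_{r+1}$, and the constant test $\alpha$ for $n<n_1$.

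The resulting tests $\phi$ have sizes $\alpha_n\to\alpha$. Replace $\phi$ by $\alpha\phi/\alpha_n$ if $\alpha_n>\alpha$, and by $\phi+(1-\phi)(\alpha-\alpha_n)/(1-\alpha_n)$ otherwise. The size is now exactly $\alpha$, and the power changes by $o(1)$ uniformly. For $\theta_i<\theta\le2\theta_i$ we have $\beta(\phi,\theta)\ge\beta(\phi,\theta_i)$ and $g(\theta)\le g_i$. This completes the proof of Theorem 2.2. $\square$

## 7. The sequential test

The vectors
$$e_j=\sqrt{\frac{j-1}{j}}\Big(\mathbf 1_j-\frac1{j-1}\sum_{i<j}\mathbf 1_i\Big),\qquad j=2,\ldots,k,$$
form an orthonormal basis of the vectors with zero sum. In our notation, the test $\phi_n^{\rm seq}$ of [9, Section 6] rejects when
$$\max_j\sup_u\langle e_j,Y_n(u)\rangle\ge z_k,\qquad\text{where }[2\Phi(z_k)-1]^{k-1}=1-\alpha,\quad z_k>0.$$
Put $\theta^*=z_k\sqrt{k-1}$. As $k\to\infty$, $\theta^*\sim\sqrt{2k\log k}$.

**Theorem 7.1.** *Fix $k\ge2$. If $0<\theta<\theta^*$, then $\limsup_n\beta(\phi_n^{\rm seq},\theta)\le\alpha$. If $\theta>\theta^*$, then $\liminf_n\beta(\phi_n^{\rm seq},\theta)\ge1/2$.*

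*Proof.* The vector $x=\sum_je_j$ has norm $\sqrt{k-1}$. It lies in $\mathcal C$ because
$$x_{i+1}-x_i=\sqrt{\frac i{i+1}}-\sqrt{\frac{i-1}i}+\frac1{\sqrt{i(i+1)}}>0.$$
Put $a=\theta/\sqrt{k-1}$.

If $a<z_k$, take $h=ax\psi_{w,w}$ with $w\le1/2$. Then $\|h\|=\theta$, and (4.2) is valid for large $n$. By Lemma 6.1, the upper limit of the power is at most
$$\alpha+P\Big[\max_j\sup_{u\le2w}\langle e_j,W(u)\rangle\ge z_k-a\Big].$$
The last term tends to 0 with $w$.

If $a>z_k$, take any ordered models with $\|h_n\|\ge\theta$. All the $\langle e_j,h_n(u)\rangle$ are nonnegative, so $\langle e_{j_n},h_n(u_n)\rangle\ge a$ for some $j_n$ and $u_n$. The variables $\langle e_{j_n},Z_n(u_n)\rangle$ are tight, and their subsequential limits are centered normal, possibly degenerate. By (6.1), the lower limit of the power is at least $1/2$. $\square$

For large $k$ the loss is not confined to early bumps. Against the proportional CIFs given by $h(u)=aux$, with $a<z_k$, the limiting power is at most $1-[2\Phi(z_k-a)-1]^{k-1}$. This tends to $\alpha$ as $k\to\infty$ whenever $az_k\to0$, that is, whenever $\theta=o(\sqrt{k/\log k})$. In contrast, the tests of Theorem 2.2 asymptotically guarantee any prescribed power below 1 once $\theta$ is a sufficiently large multiple of $(\log k)^{1/4}$.

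## 8. Censored case

Suppose now that the failure times are right censored. The censoring times are independent and identically distributed, are independent of the $(T_i,\delta_i)$, and have a fixed continuous survival function $S_C$. Fix $b>0$ with $\kappa=S_C(b)>0$. Define guaranteed power by (1.2), with $\Delta$ replaced by $\Delta_b=\sqrt k\sup_{t\le b}|\mathbf D(t)|$.

**Theorem 8.1.** *In this setting Theorem 2.1 holds unchanged, and Theorem 2.2 holds with $c$ replaced by $c\kappa^2/4$. The tests depend on the censoring distribution only through $\kappa$.*

*Proof.* A test based on censored data is a randomized test based on complete data. In Section 4 the DF $F$ was arbitrary. Choosing it with $F(b)=1$ makes $\Delta_b=\Delta$ and proves the first assertion.

For the second, put $\tilde g(\theta)=(\kappa/2)^2g(2\theta/\kappa)$. Then $\tilde g\in\mathcal G$, since
$$\int_0^1\tilde g(\theta)^3\theta^{-6}d\theta=\frac\kappa2\int_0^{2/\kappa}g(\theta)^3\theta^{-6}d\theta\le1.$$
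Apply the test $\phi_{n'}$ of Theorem 2.2 for $\tilde g$ to the $n'$ uncensored observations, with $\phi_0=\alpha$.

Let $\nu=\int S_C\,dF$. Given $n'\ge1$, these observations are a random sample with CIFs $\nu^{-1}\int_0^tS_C\,dF_j$. Under $H_0$ these CIFs are equal, so the size is exactly $\alpha$. Under $H_a$, integration by parts shows that their deviation vector is
$$\nu^{-1}\Big\{S_C(t)\mathbf D(t)+\int_0^t\mathbf D\,d(1-S_C)\Big\}.$$
Both terms lie in $\mathcal C$, and so have a nonnegative inner product. The new CIFs are therefore ordered, and their distance (1.1) is at least $\kappa\Delta_b/\nu$.

If $\sqrt n\Delta_b\ge\theta$, then $\Delta_b\le\sqrt kF(b)$ gives $n\nu\ge n\kappa F(b)\ge\kappa\theta\sqrt{n/k}\to\infty$. Thus $n'\ge n\nu/2$ with probability tending to 1, uniformly over these alternatives. On that event $\sqrt{n'}\,\kappa\Delta_b/\nu\ge\kappa\theta/2$. The assertion follows from Theorem 2.2, because $\tilde g(\kappa\theta/2)=\kappa^2g(\theta)/4$. $\square$

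## 9. Conclusion

We have characterized, up to constants, the power curves that can be guaranteed asymptotically when testing equality of $k$ CIFs against the ordered alternative in the distance (1.1). For a prescribed small $\theta$, the best excess over the level is of order $\theta^{5/3}/\sqrt{\log k}$. The integral condition (2.1) describes what can be guaranteed at all small distances together. For the sequential test of El Barmi and Mukerjee, the separation needed for a fixed excess can be reduced from order $\sqrt{k\log k/n}$ to order $(\log k)^{1/4}/\sqrt n$, and no further.

The bounds on power hold in finite samples. Their attainment is proved only as $n\to\infty$ for each $k$, with tuning constants chosen by a diagonal argument. The comparison with the sequential test concerns guaranteed power, not power at every alternative. We have not determined the sharp constant in the $5/3$ law, nor how quickly $k$ may grow with $n$ in Theorem 2.2.
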